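# A Short Proof of the Error Bound for Fast Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast distributed PCA (FADI) estimates a principal eigenspace by averaging the spectral projectors of many small random sketches. Shen, Lu and Lin proved that it attains the error rate of full sample PCA once there are enough sketches. Their proof identifies the leading eigenspace of the expected projector through a symmetry argument, and then applies several perturbation bounds. We prove the same theorem, under the same hypotheses, without identifying that eigenspace. The key observation is that, in each fixed direction orthogonal to the target, a single sketch already attains the full sample rate. Since the expected projector is positive semidefinite and has known trace, this bounds the bias in one line. Apart from textbook facts, the proof uses only the usual concentration inequality for the sample covariance matrix. It also extends to sub-Gaussian sketches.

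**Keywords:** Distributed computing; Fast PCA; Projection matrices; Random sketches; Spiked covariance model.

# 1 Introduction

Principal component analysis (PCA) is costly when both the dimension $d$ and the sample size $n$ are large, and it cannot be run directly on data that must stay at separate sites. Fast PCA methods address the dimension by multiplying the covariance matrix by a thin random matrix (Halko et al., 2011), possibly several times (Chen et al., 2016). Distributed PCA methods address the sample size by averaging projectors computed from parts of the data (Fan et al., 2019).

Shen, Lu and Lin (n.d.), hereafter SLL, combined these ideas in the FADI algorithm. Their main result, Theorem 4.3, shows that about $d/p$ sketches of width $p$ suffice to reach the full sample rate. A later version of their work treats more general low-rank models and inference (Shen et al., 2025).

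The proof in SLL follows the scheme of Fan et al. (2019), whose symmetry step has a Gaussian counterpart in Chen et al. (2016). Two subspaces are inserted between the estimator and the target: the full sample eigenspace, and the leading eigenspace of the expected sketch projector. Reflection symmetry shows that the two underlying matrices share their eigenvectors. Tail bounds show that the same eigenvectors usually come first for both. The Davis–Kahan and Wedin theorems then control the remaining distances. We know of no earlier proof by another route.

In this paper we compare the estimator with the target directly. Table 1 shows what this removes.

| Ingredient | Proof in SLL | Present proof |
|---|---|---|
| Intermediate eigenspaces in the error decomposition | Two | None |
| Eigenvectors of the expected projector | Reflection argument (their Lemma 4.2) | Not needed |
| Eigengap of the expected projector | Two tail bounds (their Lemma B.3) | Not needed |
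| Subspace perturbation | Davis–Kahan and Wedin theorems | The one-line inequality (1) |
| Smallest singular value of a Gaussian matrix | Imported tail bound | Proved from $\chi^2$ moments |
| Concentration of the sample covariance | Cited | Cited |

Table 1: Ingredients of the two proofs.

Several of our steps are borrowed. Bounding the error of a sketch by the norm of one Gaussian matrix over the smallest singular value of another goes back to Halko et al. (2011). The treatment of the estimated residual variance and the $1/L$ variance computation are as in SLL. The net argument is standard (Vershynin, 2012). Expected projectors onto untruncated sketches were studied in the semidefinite order by Dereziński et al. (2020). Our contribution is the fixed-direction bound on the bias and the averaging lemma built on it.

Section 2 describes the model, the estimator and the idea of the proof. Section 3 states two lemmas and the theorem. Section 4 treats non-Gaussian sketches, and Section 5 concludes. All proofs are in the Supplementary Materials below.

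# 2 Eigenspace Estimation by Averaged Sketches

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\sigma_K(\cdot)$ for the $K$-th largest singular value, and $\succeq$ for the semidefinite order. A *leading projector* of a matrix is the orthogonal projector onto the span of its top $K$ left singular vectors, with ties broken by a fixed measurable rule. Constants, including those implicit in $\lesssim$, depend only on the sub-Gaussian constants in the assumptions.

## 2.1 The Problem Setting

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. and centered, with covariance
$$\Sigma=V\Lambda V^\top+\sigma^2I_d,\qquad \Lambda=\operatorname{diag}(\lambda_1-\sigma^2,\dots,\lambda_K-\sigma^2).$$
Here $V\in\mathbb R^{d\times K}$ has orthonormal columns, $K<d$, and $\lambda_1\ge\dots\ge\lambda_K>\sigma^2$. Let $V_\perp$ complete $V$ to an orthogonal matrix. The eigengap, condition number and effective rank are
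$$\Delta=\lambda_K-\sigma^2,\qquad \tau=\lambda_1/\Delta\ge1,\qquad r=\operatorname{tr}(\Sigma)/\lambda_1\ge1 .$$
The sample covariance matrix is $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$.

## 2.2 The FADI Estimator

The way the data are divided among sites does not affect the output of FADI, so we omit it.

- **Step 1.** Fix $K<K'\le d$. Let $\widehat\sigma^2$ be the smallest eigenvalue of the upper-left $K'\times K'$ block of $\widehat\Sigma$, and put $A=\widehat\Sigma-\widehat\sigma^2I_d$.
- **Step 2.** Independently of the data, draw i.i.d. standard Gaussian $d\times p$ matrices $\Omega_1,\dots,\Omega_L$, where $p>K$.
- **Step 3.** Let $P_\ell$ be the leading projector of the sketch $A\Omega_\ell$.
- **Step 4.** Return the leading projector $\widetilde P=\widetilde V\widetilde V^\top$ of $S=L^{-1}\sum_\ell P_\ell$.

The estimation error is $\rho=\|\widetilde P-VV^\top\|_{\mathrm F}$. Expanding the square gives
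$$\rho^2=2K-2\|\widetilde PV\|_{\mathrm F}^2=2\|\widetilde PV_\perp\|_{\mathrm F}^2\le 2K .$$
We measure the noise in the data by
$$E=A-V\Lambda V^\top,\qquad \eta=\|E\|/\Delta .$$

## 2.3 The Proof: Overview and Intuition

Let $\Pi$ be the leading projector of any matrix $Y$. The singular value decomposition gives
$$YY^\top\succeq\sigma_K(Y)^2\,\Pi,\qquad\text{that is,}\qquad \sigma_K(Y)\,\|\Pi x\|\le\|Y^\top x\|\quad\text{for all }x. \tag{1}$$

Fix the data, and take $Y=A\Omega_1$ and a unit vector $x\perp V$. Then $Y^\top x=\Omega_1^\top Ex$, while $\sigma_K(Y)$ is at least of order $\Delta\sqrt p$. If $x$ is chosen after seeing $\Omega_1$, the matrix $\Omega_1^\top$ can stretch $Ex$ by about $\sqrt d$, and (1) bounds $\|P_1x\|$ by about $\eta\sqrt{d/p}$. If $x$ is fixed in advance, the stretch is only about $\sqrt p$, and the bound is about $\eta$.

The expected projector does not depend on the sketches, so only fixed directions matter for the bias. The worst direction matters for the fluctuation, which averaging divides by $\sqrt L$. These are the two terms of the theorem.

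# 3 Theoretical Bound on the Error Rate

We use the same distributional assumption as SLL.

**Assumption 3.1.** *There is a constant $M$ such that $(\mathbb E|u^\top X_1|^q)^{1/q}\le M\sqrt q\,(u^\top\Sigma u)^{1/2}$ for all $u\in\mathbb R^d$ and $q\ge1$.*

The assumption enters only through the following inequality (Koltchinskii and Lounici, 2017, Theorem 9). For every $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\widehat\Sigma-\Sigma\|\lesssim\lambda_1\max\Big\{\sqrt{\tfrac rn},\ \tfrac rn,\ \sqrt{\tfrac tn},\ \tfrac tn\Big\}. \tag{2}$$
SLL use the same input, in the form of Lemma 3 of Fan et al. (2019). It involves neither sketching nor averaging.

The first lemma concerns one sketch. The case $k=1$ is a fixed direction, and the case $k=d-K$ is the worst direction. We write $\mathbb E_\Omega$ for expectation with the data held fixed.

**Lemma 3.2.** *Suppose that $\eta\le1/2$ and $p\ge\max(2K,K+7)$. Let $R\in\mathbb R^{d\times k}$ be a fixed matrix with orthonormal columns and $V^\top R=0$. Then, for an absolute constant $C_1$,*
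$$\mathbb E_\Omega\|P_1R\|^2\le C_1\eta^2\,(1+k/p).$$

The second lemma concerns averaging. It holds for projectors with any distribution.

**Lemma 3.3.** *Let $P_1,\dots,P_L$ be i.i.d. orthogonal projectors of rank $K$, and let $\widetilde P$ be the leading projector of their average. Define $a,b\ge0$ by*
$$a^2=\mathbb E\|P_1V_\perp\|^2,\qquad b^2=\max_{\|x\|=1,\ V^\top x=0}\mathbb E\|P_1x\|^2 .$$
*Then*
$$(1-a^2)\Big(\mathbb E\|\widetilde P-VV^\top\|_{\mathrm F}^2\Big)^{1/2}\le\sqrt{2K}\,\Big(b+\frac{2a}{\sqrt L}\Big).$$

The quantities $a^2$ and $b^2$ differ only in the order of the maximum and the expectation. Substituting Lemma 3.2 into Lemma 3.3 gives the main theorem.

**Theorem 3.4** (Theorem 4.3 of SLL). *Let Assumption 3.1 hold. Suppose that $p\ge\max(2K,K+7)$ and $n\ge C(dr/p)\tau^2\log^2(n/r)$, where $C$ is a sufficiently large constant. Then, for every $L\ge1$,*
$$\Big(\mathbb E\|\widetilde V\widetilde V^\top-VV^\top\|_{\mathrm F}^2\Big)^{1/2}\lesssim\tau\sqrt{\frac{Kr}{n}}+\tau\sqrt{\frac{Kdr}{npL}}. \tag{3}$$

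The two lemmas and the theorem are proved in Supplementary Materials A, B and C.

# 4 Generalization to Non-Gaussian Sketches

The reflection argument requires the law of $\Omega_1$ to be invariant under sign changes in the eigenbasis of $A$. A matrix of random signs generally lacks this invariance. Our argument does not use it, and so gives the following extension, which is proved in Supplementary Materials D.

**Theorem 4.1.** *Let the entries of the matrices $\Omega_\ell$ be i.i.d. sub-Gaussian variables with mean zero and variance one. Then Theorem 3.4 holds with the condition on $p$ replaced by $p\ge C\{K+\log(n/r)\}$.*

# 5 Discussions

The error rate of FADI follows from two second moments of a single sketch, one in a fixed direction and one in the worst direction. The symmetry argument yields something that ours does not: with high probability, the Gaussian estimator converges exactly to the leading eigenspace of $A$ as $L\to\infty$. That fact is of independent interest, but the bound (3) does not depend on it. We have not optimized constants, and we have not revisited the separate results of SLL on the power method and on estimating $K$.

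# References

Chen, T.-L., Chang, D. D., Huang, S.-Y., Chen, H., Lin, C., and Wang, W. (2016). Integrating multiple random sketches for singular value decomposition. arXiv:1608.08285.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *The Annals of Statistics*, 47(6):3009–3031.

Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133.

Shen, S., Lu, J., and Lin, X. (n.d.). Fast distributed principal component analysis of large-scale federated data. Manuscript.

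Shen, S., Lu, J., and Lin, X. (2025). Dimension reduction for large-scale federated data: statistical rate and asymptotic inference. *Journal of the American Statistical Association*. DOI: 10.1080/01621459.2025.2537453. See also arXiv:2306.06857.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press.

---

# Supplementary Materials

Sections A to C prove the results of Section 3, using one technical lemma that is proved in Section E. Section D proves Theorem 4.1 and is not needed for the main theorem.

# A Proof of Lemma 3.2

We need two standard Gaussian moment bounds.

**Lemma A.1.** *Let $p\ge\max(2K,K+7)$, and let $H\in\mathbb R^{k\times p}$ and $G\in\mathbb R^{K\times p}$ be standard Gaussian matrices. Then*
$$(\mathbb E\|H\|^4)^{1/2}\lesssim k+p,\qquad \big(\mathbb E\,\sigma_K(G)^{-4}\big)^{1/2}\lesssim 1/p .$$

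Write $\Omega=\Omega_1$ and $Y=A\Omega$. By (1), $\sigma_K(Y)\|P_1R\|\le\|Y^\top R\|$.

Choose $W\in\mathbb R^{d\times k}$ with orthonormal columns whose span contains the columns of $ER$. Since $AR=ER=WW^\top ER$,
$$\|Y^\top R\|=\|\Omega^\top WW^\top ER\|\le\eta\Delta\,\|W^\top\Omega\| .$$

Let $UU^\top$ be the leading projector of $A$, where $U\in\mathbb R^{d\times K}$. Weyl's inequality gives $\sigma_K(A)\ge\Delta-\|E\|\ge\Delta/2$. Applying (1) to the symmetric matrix $A$, we get
$$Y^\top Y=\Omega^\top A^2\Omega\succeq(\Delta/2)^2\,\Omega^\top UU^\top\Omega,$$
so $\sigma_K(Y)\ge(\Delta/2)\,\sigma_K(U^\top\Omega)$. Therefore
$$\|P_1R\|\le2\eta\,\frac{\|W^\top\Omega\|}{\sigma_K(U^\top\Omega)}. \tag{S.1}$$

Given the data, each of $W^\top\Omega$ and $U^\top\Omega$ is a standard Gaussian matrix. Square (S.1), and apply the Cauchy–Schwarz inequality and Lemma A.1. This gives $\mathbb E_\Omega\|P_1R\|^2\lesssim\eta^2(k+p)/p$. ∎

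# B Proof of Lemma 3.3

Put
$$S=\frac1L\sum_\ell P_\ell,\qquad B=\mathbb EP_1,\qquad \xi_\ell=\|P_\ell V_\perp\|^2\in[0,1],\qquad \bar\xi=\frac1L\sum_\ell\xi_\ell .$$

Write $P_\ell=QQ^\top$ with $Q\in\mathbb R^{d\times K}$. Since $V^\top Q$ is square, $V^\top P_\ell V$ has the same eigenvalues as $Q^\top VV^\top Q=I_K-Q^\top V_\perp V_\perp^\top Q$. Hence $V^\top P_\ell V\succeq(1-\xi_\ell)I_K$. Averaging over $\ell$ gives $\sigma_K(S)\ge1-\bar\xi$.

Let $Z=\|\widetilde PV_\perp\|_{\mathrm F}$. Applying (1) to $S$ and to each column of $V_\perp$ gives $(1-\bar\xi)Z\le\|SV_\perp\|_{\mathrm F}$. As $Z\le\sqrt K$, it follows that
$$(1-a^2)Z\le\underbrace{\|BV_\perp\|_{\mathrm F}}_{\text{bias}}+\underbrace{\|(S-B)V_\perp\|_{\mathrm F}+\sqrt K\,|\bar\xi-a^2|}_{\text{variance}} . \tag{S.2}$$

## B.1 Control of the Bias Term

We have $B\succeq0$, $\operatorname{tr}B=K$, and $\|B^{1/2}x\|^2=\mathbb E\|P_1x\|^2$ for every fixed $x$. Thus
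$$\|BV_\perp\|_{\mathrm F}\le\|B^{1/2}\|_{\mathrm F}\,\|B^{1/2}V_\perp\|=\sqrt K\,b .$$

## B.2 Control of the Variance Term

Both $(S-B)V_\perp$ and $\bar\xi-a^2$ are averages of $L$ centered i.i.d. terms. Since $P_1V_\perp$ has rank at most $K$ and $\xi_1^2\le\xi_1$,
$$\mathbb E\|(S-B)V_\perp\|_{\mathrm F}^2\le\frac{\mathbb E\|P_1V_\perp\|_{\mathrm F}^2}{L}\le\frac{Ka^2}{L},\qquad \mathbb E(\bar\xi-a^2)^2\le\frac{\mathbb E\xi_1^2}{L}\le\frac{a^2}{L}.$$

Taking $L^2$ norms in (S.2) now gives $(1-a^2)(\mathbb EZ^2)^{1/2}\le\sqrt K(b+2a/\sqrt L)$. The lemma follows because $\|\widetilde P-VV^\top\|_{\mathrm F}=\sqrt2\,Z$. ∎

# C Proof of Theorem 3.4

Let $\varepsilon=\tau\sqrt{r/n}$. Since $\rho^2\le2K$, we may assume that $\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0\le1/2$ chosen below. In particular, $1\le r\le n$.

The upper-left $K'\times K'$ block of $\Sigma$ is $\sigma^2I_{K'}$ plus a positive semidefinite matrix of rank at most $K<K'$. Its smallest eigenvalue is therefore $\sigma^2$. Weyl's inequality gives $|\widehat\sigma^2-\sigma^2|\le\|\widehat\Sigma-\Sigma\|$, so $\|E\|\le2\|\widehat\Sigma-\Sigma\|$. The maximum in (2) is at most $t\sqrt{r/n}$. Hence, for some constant $C_0$,
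$$\mathbb P(\eta>C_0\varepsilon t)\le e^{-t}\quad(t\ge1),\qquad\text{and consequently}\qquad\mathbb E\eta^2\lesssim\varepsilon^2. \tag{S.3}$$

Take $t=\log(\varepsilon^{-2})$, so that $1\le t\le\log(n/r)$. The event $\mathcal A=\{\eta\le C_0\varepsilon t\}$ depends only on the data, and $\mathbb P(\mathcal A^c)\le\varepsilon^2$. On $\mathcal A$, the condition on $n$ gives
$$\eta^2\Big(1+\frac dp\Big)\le C_0^2\Big\{\varepsilon^2\log^2(\varepsilon^{-2})+\frac1C\Big\}\le\min\Big\{\frac14,\frac1{2C_1}\Big\},$$
provided $\varepsilon_0$ is small enough and $C$ is large enough.

Fix data in $\mathcal A$. The projectors $P_\ell$ are then i.i.d., and Lemma 3.2 with $k=1$ and with $k=d-K$ gives
$$b^2\le2C_1\eta^2,\qquad a^2\le C_1\eta^2(1+d/p)\le1/2 .$$
By Lemma 3.3, $\mathbb E_\Omega\rho^2\lesssim K\eta^2\{1+d/(pL)\}$. Averaging over the data and using (S.3),
$$\mathbb E\rho^2\lesssim K\Big(1+\frac d{pL}\Big)\mathbb E\eta^2+K\,\mathbb P(\mathcal A^c)\lesssim K\varepsilon^2\Big(1+\frac d{pL}\Big).$$
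This is (3). ∎

# D Proof of Theorem 4.1

As before, we may assume that $\varepsilon\le\varepsilon_0$. Let $W\in\mathbb R^{d\times k}$ have orthonormal columns. The $p$ rows of $\Omega^\top W$ are independent, isotropic and sub-Gaussian. For such a matrix, Theorem 5.39 of Vershynin (2012) states that, for every $t\ge0$, all singular values lie within $C'\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-ct^2}$.

It follows that $\mathbb E_\Omega\|W^\top\Omega\|^2\lesssim k+p$. Taking $W=U$ and $t=\sqrt p/4$, and using the condition on $p$, we also get $\sigma_K(U^\top\Omega)\ge\sqrt p/2$ outside an event of probability at most $2e^{-cp/16}\le r/n\le\varepsilon^2$.

Use (S.1) outside that event and $\|P_1R\|\le1$ on it. This proves the bound of Lemma 3.2 with $\eta+\varepsilon$ in place of $\eta$ and a different constant. The variable $\eta+\varepsilon$ satisfies (S.3) with $C_0+1$ in place of $C_0$, so the argument of Section C applies to it. ∎

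# E Proof of Lemma A.1

Let $T$ be a random positive semidefinite $m\times m$ matrix such that $x^\top Tx$ has the law of the same variable $\zeta$ for every unit vector $x$. The unit sphere has a $1/4$-net $\mathcal N$ with at most $9^m$ points, and $\|T\|\le2\max_{x\in\mathcal N}x^\top Tx$ (Vershynin, 2012, Lemmas 5.2 and 5.4). Bounding the maximum of the $q$-th powers by their sum gives, for $q\ge2$,
$$(\mathbb E\|T\|^2)^{1/2}\le(\mathbb E\|T\|^q)^{1/q}\le2\cdot9^{m/q}\,(\mathbb E\zeta^q)^{1/q}. \tag{S.4}$$

First take $T=H^\top H$ and $m=q=p$. Here $\zeta\sim\chi^2_k$, and
$$\mathbb E\zeta^p=\prod_{j=0}^{p-1}(k+2j)\le(k+2p)^p .$$
Thus $(\mathbb E\|H\|^4)^{1/2}\le18(k+2p)$.

Next take $T=(GG^\top)^{-1}$ and $m=K$. By rotation invariance, $x^\top Tx$ has the law of $T_{11}$. The reciprocal of $T_{11}$ is the squared distance from the first row of $G$ to the span of the other rows. Hence $1/\zeta\sim\chi^2_\nu$, where $\nu=p-K+1\ge\max(8,K,p/2)$. Put $q=\lfloor\nu/4\rfloor$, so that $q\ge\max(2,K/8)$. Then
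$$\mathbb E\zeta^q=\prod_{j=1}^q\frac1{\nu-2j}\le(2/\nu)^q\le(4/p)^q,$$
and (S.4) gives $(\mathbb E\,\sigma_K(G)^{-4})^{1/2}\le8\cdot9^8/p$. ∎
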